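# Confidence bands for the correlation curve under nonregular errors: the cost of an unknown variance function and error law

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how much a simultaneous confidence band (SCB) for the correlation curve can gain from knowing the noise. The errors are independent of the covariate, and the mean and standard deviation lie in known Hölder balls of orders $s>1$ and $\gamma\in[\max(1,s-1),s]$. An SCB is constructed that has finite-sample coverage for every error law with fourth moment below a known bound. Nonregular error densities are classified by the Hellinger exponents of one or two singular zones and by the dimension of the singular set. Over these classes the SCB attains the minimax width up to a factor $n^{o(1)}$, and so do its versions for a known variance function, a known error law, or both. The lower bounds need $s\ge5/2$, or a condition that holds whenever the Hellinger exponents are at least one. For $s=3$ and $\gamma=2$, knowing the variance function improves the optimal order from $n^{-10/21}$ to $n^{-1/2}$ under uniform errors, and from $n^{-2/7}$ to $n^{-1/2}$ under exponential errors. The SCB is conservative, and no fast algorithm is claimed.

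**Keywords** Confidence band · Correlation curve · Heteroscedasticity · Nonregular errors · Oracle efficiency

**Mathematics Subject Classification** 62G08 · 62G15 · 62G20 · 62C20

## 1 Introduction

In a linear regression of $Y$ on $X$ with slope $\beta_1$ and constant error variance $\sigma_0^2$, the correlation coefficient is $\sigma_1\beta_1/(\sigma_1^2\beta_1^2+\sigma_0^2)^{1/2}$, where $\sigma_1^2=\operatorname{var}(X)$. Bjerve and Doksum (1993) and Doksum et al. (1994) carried this formula over to the model

$$Y=\mu(X)+\sigma(X)\varepsilon \tag{1}$$

and obtained the correlation curve

$$\rho(x)=\frac{\sigma_1\mu'(x)}{\{\sigma_1^2\mu'(x)^2+\sigma^2(x)\}^{1/2}}. \tag{2}$$

Zhang and Yang (2017) gave a simultaneous confidence band (SCB) for $\rho$ when $\mu$ has three derivatives and $\sigma^2$ has two. Its width is $n^{-2/7}$ up to logarithms. Their central finding is oracle efficiency: their estimator behaves as it would with $\sigma$ known.

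That comparison concerns one estimator, based on local quadratic least squares. It leaves open whether the best procedure gains from knowing $\sigma$, or from knowing the law $F$ of $\varepsilon$. For normal errors there is no gain in rate. Bounded or positive responses, however, suggest error densities with sharp endpoints, for which least squares is far from optimal.

We answer the question for nonregular errors that are independent of $X$, under the assumptions of Sect. 2. Three effects appear.

- With $\sigma$ known, the strongest singularity of the error density sets the rate. With $\sigma$ unknown, a change of scale can hold that singularity in place unless it lies at the mean, and the second strongest takes over.
- If $\sigma$ is less smooth than $\mu$, its undetectable fluctuations can blur the second singularity and slow the rate further.
- An unknown $F$ acts as another blur, governed by the dimension of its singular set. Only the largest blur matters.

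Fast rates under such errors are classical in parametric models (Ibragimov and Has'minskii 1981). For regression errors with a sharp endpoint, see Hall and Van Keilegom (2009), Müller and Wefelmeyer (2010), Meister and Reiß (2013) and Jirak et al. (2014). Our rate with both $\sigma$ and $F$ known is the one these works suggest. The closest antecedent of the second effect is Reiß and Selk (2017). They estimate the integral of a boundary of smoothness $\gamma\le1$ at the optimal rate $n^{-(2\gamma+1)/(2\gamma+2)}$, which corresponds to our effective sample size for uniform errors.

Adaptation to an unknown $F$ with finite Fisher information goes back to Stone (1975) and Bickel (1982); see Young et al. (2026) for nonparametric regression. For a location parameter, Gupta et al. (2023), Kao et al. (2024) and Compton and Valiant (2025) allow infinite information. The last paper shows that adaptation is nearly free for symmetric log-concave mixtures, but fails for symmetric unimodal laws. Compton and Schramm (2026) treat linear regression. Here the scale is an unknown function, and $F$ need not be symmetric or obey any shape constraint.

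Several tools are borrowed. Smoothed scores and sample splitting come from the adaptive literature above, and multiscale confidence regions are as in Davies et al. (2009). The pigeonhole step in Lemma 2 follows Pensia et al. (2024). The random signs in Lemma 7 follow Birgé and Massart (1995) and Robins et al. (2009). The main new steps are Lemmas 4–6. They cancel the error in the scale to arbitrarily high order without symmetry, transfer this cancellation to every competing error law, and show that the resulting rate cannot be improved.

Section 2 states the results, and Sect. 3 defines the SCB. Section 4 gives examples and Sect. 5 concludes. All proofs are in the Appendix.

## 2 Main result

We observe $n$ independent copies of $(X,Y)$ from (1). The constants $s>1$, $\gamma\in[\max(1,s-1),s]$ and $M$ are known. Let $\Sigma(t)$ be the Hölder ball of order $t$ and radius $M$ on $[0,1]$: the derivatives of orders $0,\dots,\lceil t\rceil-1$ are bounded by $M$, and the last is Hölder with exponent $t-\lceil t\rceil+1$ and constant $M$.

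(A1) *$\mu\in\Sigma(s)$, $\sigma\in\Sigma(\gamma)$ and $\sigma\ge1/M$.*

(A2) *$X$ has an unknown density on $[0,1]$ with values in $[1/M,M]$.*

(A3) *$\varepsilon$ is independent of $X$. Its law $F$ has mean $0$, variance $1$ and fourth moment at most $M$.*

The case $(s,\gamma)=(3,2)$ corresponds to the smoothness in Zhang and Yang (2017). Their model does not require the independence in (A3).

If $F$ has a density $p$, put

$$H_t(S)=\int_S\{\sqrt{p(y+t)}-\sqrt{p(y)}\}^2\,dy .$$

Fix $B\ge1$, $0<\nu<2$ and $0\le D\le1$. An interval $Z\subset[-B,B]$, with $1/B$-neighborhood $Z^+$, is a *singular zone of type $(\nu,D)$* if the following hold.

(Z1) *$H_t(Z^+)\le B|t|^\nu$ for $|t|\le1/B$.*

(Z2) *For every $0<\lambda\le1/B$ there are $|t|\le\lambda$ and a union $S\subset Z$ of at most $B\lambda^{-D}$ intervals of length at most $\lambda$ such that $H_t(S)\ge\lambda^\nu/B$.*

Thus $\nu$ is the Hellinger exponent, and $D$ bounds the dimension of the set that carries it. Suppose $p$ vanishes on one side of a point $y_0$ and equals $|y-y_0|^{\nu-1}$ times a smooth positive function on the other. Then a neighborhood of $y_0$ has type $(\nu,0)$. Lemma 7 constructs zones with $D>0$.

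For $0<\nu_1\le\nu_2\le2$ with $\nu_1<2$, let $\mathcal P$ be the set of models satisfying (A1)–(A3) and the next assumption.

(A4) *$F$ has a density with a zone $Z_1$ of type $(\nu_1,D)$ at distance at least $1/B$ from $0$. If $\nu_2<2$, it also has a zone $Z_2$ of type $(\nu_2,D)$ at distance at least $1/B$ from $Z_1$.*

We consider the four settings of Table 1. In each, define

$$\kappa=1+\frac{2-\nu}{d},\qquad \theta=\min\Big\{\frac{\kappa(s-1)}{2s+1},\ \frac12\Big\}. \tag{3}$$

**Table 1** The indices $\nu$ and $d$

| Known | $\nu$ | $d$ |
|---|---|---|
| $\sigma$ and $F$ | $\nu_1$ | $\nu_1+1/s$ |
| $\sigma$ only | $\nu_1$ | $\max(\nu_1+1/s,\ \nu_1+D)$ |
| $F$ only | $\nu_2$ | $\max(\nu_2+1/s,\ \nu_1+1/\gamma)$ |
| neither | $\nu_2$ | $\max(\nu_2+1/s,\ \nu_1+1/\gamma,\ \nu_2+D)$ |

To interpret (3), note that a zone viewed at resolution $\lambda$ carries Fisher information of order $\lambda^{\nu-2}$. At that resolution the mean, the scale and the error law have about $\lambda^{-1/s}$, $\lambda^{-1/\gamma}$ and $\lambda^{-D}$ degrees of freedom. The finest resolution at which all the unknown ones can be learned is $n^{-1/d}$. This gives the effective sample size $n^\kappa$.

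Section 3 defines an SCB for each setting. It does not use $\nu_1,\nu_2,D$ or $B$. Let $W_n$ be its largest width over $[0,1]$.

**Theorem 1** *Under (A1)–(A3), for every $n\ge3$, the SCB contains $\rho(x)$ for all $x\in[0,1]$ with probability at least $1-\alpha$. Uniformly over these models, $W_n=O_p\{(\log n/n)^{(s-1)/(2s+1)}\}$.*

**Theorem 2** *In each setting and for every $\eta>0$, as $n\to\infty$,*

$$\sup_{P\in\mathcal P}P(W_n>n^{-\theta+\eta})\to0 .$$

**Theorem 3** *Fix a setting, and suppose that $s\ge5/2$ or $\kappa<2$. Let $M$ and $B$ be large enough, depending on $s,\gamma,\nu_1,\nu_2,D$. For every $\eta>0$ and every sequence of estimators allowed in that setting,*

$$\liminf_{n\to\infty}\ \sup_{P\in\mathcal P}P\{|\hat\rho(1/2)-\rho(1/2)|\ge n^{-\theta-\eta}\}\ge1/3 .$$

*The same holds with the error replaced by the width at $1/2$ of any SCB with coverage at least $3/4$ over $\mathcal P$. When $F$ is known, it may be fixed as the standardized $\mathrm{Beta}(\nu_1,\nu_2)$ law if $\nu_2<2$, and as the standardized gamma law with shape $\nu_1$ if $\nu_2=2$.*

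The condition $\kappa<2$ holds in all four settings when $\nu_1\ge1$. Comparing the rows of Table 1 now characterizes oracle efficiency at the level of exponents.

**Corollary 1** *Suppose that $s\ge5/2$ or $\nu_1\ge1$, that $M$ and $B$ are large enough, and that $\theta<1/2$ when neither $\sigma$ nor $F$ is known.*

*(a) Revealing $\sigma$ leaves the minimax exponent over $\mathcal P$ unchanged if and only if $\nu_1=\nu_2$ and $1/\gamma\le\max(1/s,D)$.*

*(b) Revealing $F$ leaves it unchanged if and only if $\nu_2=2$ or $D\le\max\{1/s,\ 1/\gamma-(\nu_2-\nu_1)\}$.*

## 3 Implementation

Put $T=\lceil s\log_2n\rceil$, $\ell=(\log n)^{-2}$ and $e_n=n^{-1/2}\log n$. Reserve half of the sample for Step 0. Divide the rest into $2T$ folds of size $N=\lfloor n/(4T)\rfloor$; if $N=0$, skip Steps 1 and 2. Write $\|\cdot\|$ for the supremum norm and "ave" for a sample average.

A *candidate* is a triple $(m,\tau,G)$ that satisfies the conditions imposed on $(\mu,\sigma,F)$ in (A1) and (A3). If $\sigma$ is known, only candidates with $\tau=\sigma$ are allowed.

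Fix a $C^\infty$ function $w_0\ge0$ supported in $[0,2]$ with $\sum_{i\in\mathbb Z}w_0(y-i)=1$. Let $w(y)=\int_0^1w_0(y-t)\,dt$, so that $w'(y)=w_0(y)-w_0(y-1)$. A *comb* with mesh $\lambda$ and offset $z_0$ is a function

$$\psi(y)=\sum_{i\in A}w\{(y-z_0)/\lambda-i\},$$

where $A\subset\mathbb Z$ is finite. Its terms are its *teeth*, and tooth $i$ starts at $z_0+i\lambda$. Note that $0\le\psi\le1$. Put

$$S_j(\psi)=\bigcup_{i\in A}[z_0+(i-j)\lambda,\ z_0+(i+3+j)\lambda].$$

**Step 0.** On the reserved half, compute the sample standard deviation $\hat\sigma_1$ of $X$. Compute also the estimators $\hat\mu$ and $\hat\mu_2$ of $E(Y\mid X)$ and $E(Y^2\mid X)$ described in the proof of Theorem 1. Let $\mathcal C_0$ consist of the candidates with

$$\|m-\hat\mu\|\le C_0\Big(\frac{\log n}{n}\Big)^{\frac{s}{2s+1}},\qquad \|m^2+\tau^2-\hat\mu_2\|\le C_0\Big(\frac{\log n}{n}\Big)^{\frac{\gamma}{2\gamma+1}}, \tag{4}$$

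$$|\operatorname{ave}\{Y-m(X)\}|\le C_0e_n,\qquad |\operatorname{ave}\{Y^2-m^2(X)-\tau^2(X)\}|\le C_0e_n. \tag{5}$$

The constant $C_0$ depends only on $s,\gamma,M,\alpha$. For $k=1,\dots,T$, perform the next two steps.

**Step 1.** Choose a pilot $(\hat m,\hat\tau,\hat G)$ from $\mathcal C_{k-1}$, and put $\hat\varepsilon=\{Y-\hat m(X)\}/\hat\tau(X)$. Take each $\lambda\in\{2^{-1},\dots,2^{-T}\}$, each $K\in\{1,2,4,\dots,2^T\}$, and each *piece* $[j\ell,(j+1)\ell)$ with $|j|\le\log^3n$. Consider the combs with mesh $\lambda$, offset $0$ and at most $K$ teeth, all starting in that piece. Select one that maximizes

$$\frac{\lambda\,|\operatorname{ave}\psi'(\hat\varepsilon)|}{[\operatorname{ave}1\{\hat\varepsilon\in S_2(\psi)\}+K\log n/N]^{1/2}}, \tag{6}$$

with averages over fold $2k-1$. If $F$ is known, use exact expectations with $\varepsilon\sim F$ in place of $\hat\varepsilon$, delete the term $K\log n/N$, and read $0/0$ as $0$.

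**Step 2.** Take each selected $\psi$, each $(a,b)\in[-1,1]^2\cap n^{-s-2}\mathbb Z^2$, and each dyadic interval $I$ of length at least $1/n$ containing $N_I\ge1$ design points of fold $2k$. Let $\bar\psi$ be the average of $\psi(a+e^b\hat\varepsilon)$ over those points. Let $\mathcal C_k$ consist of the members of $\mathcal C_{k-1}$ that pass all the tests

$$\big|\bar\psi^{1/2}-(E_{m,\tau,G}\,\bar\psi)^{1/2}\big|\le(t_n/N_I)^{1/2}. \tag{7}$$

The expectation is conditional on the design points, the pilot and $\psi$. Here $t_n=\log(4nR_n/\alpha)$, where $R_n$ is a deterministic bound, polynomial in $n$, on the total number of tests.

**Step 3.** At $x$, the SCB is the smallest interval containing all values

$$\frac{v\,m'(x)}{\{v^2m'(x)^2+\tau^2(x)\}^{1/2}},\qquad (m,\tau,G)\in\mathcal C_T,\quad v\ge0,\quad|v-\hat\sigma_1|\le C_0e_n .$$

If some $\mathcal C_k$ is empty, report $\{0\}$. The candidates form a compact metric space and the constraints are closed, so the pilots can be chosen measurably.

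## 4 Examples

Table 2 evaluates (3) at $(s,\gamma)=(3,2)$. In the first four rows the lower bounds hold for the named law itself. The last two rows are worst cases over a class.

**Table 2** Minimax exponent $\theta$ for $s=3$, $\gamma=2$

| Errors | $(\nu_1,\nu_2,D)$ | $\sigma,F$ known | $\sigma$ known | $F$ known | neither |
|---|---|---|---|---|---|
| Exponential | $(1,2,0)$ | 1/2 | 1/2 | 2/7 | 2/7 |
| Beta$(1,3/2)$ | $(1,3/2,0)$ | 1/2 | 1/2 | 4/11 | 4/11 |
| Uniform | $(1,1,0)$ | 1/2 | 1/2 | 10/21 | 10/21 |
| Semicircle | $(3/2,3/2,0)$ | 4/11 | 4/11 | 5/14 | 5/14 |
| Sparsely rough | $(1,1,2/5)$ | 1/2 | 24/49 | 10/21 | 10/21 |
| Densely rough | $(1,1,1)$ | 1/2 | 3/7 | 10/21 | 3/7 |

For exponential errors the order $n^{-2/7}$ of Zhang and Yang (2017) is optimal, yet knowledge of $\sigma$ would give a nearly parametric rate. For uniform errors the feasible SCB improves on $n^{-2/7}$ by a power of $n$, and still cannot match the oracle. Neither fact conflicts with their theorem, whose benchmark is the local quadratic estimator.

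## 5 Conclusions

For independent nonregular errors, and under the conditions of Theorem 3, formula (3) gives the cost of not knowing the variance function or the error law. An SCB that is valid for all laws in (A3) attains this exponent without being told the type or location of the singularities.

Exact logarithmic factors and efficient computation remain open. For $s<5/2$ and $\kappa\ge2$, which requires $\nu_1<1$, we claim only the upper bound.

## Appendix

Throughout, $\eta>0$ is small and fixed and $n$ is large. We write $\lesssim$ for an inequality up to a constant, and $\lessapprox$ for one up to a power of $\log n$. Constants may depend on $\eta$ and the fixed parameters. All bounds and $o(\cdot)$ terms are uniform over models, candidates and stages. The oscillation of a function is denoted by osc.

Taylor's formula and Markov's inequality for polynomials give the following fact. If $g$ has bounded Hölder norm of order $t\ge1$, then

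$$\operatorname{osc}_I g\lesssim h^t\ \text{ for all intervals $I$ of length }h\quad\Longrightarrow\quad\|g'\|\lesssim h^{t-1}. \tag{8}$$

In Lemmas 1–5, meshes lie between $n^{-s}/4$ and $n^{-\eta/5}$. Put $\zeta=(\log n)^{-3/2}$, so that $\ell=o(\zeta)$, and

$$u_\psi(a,b)=E\psi(a+e^b\varepsilon),\qquad Q=Q(\psi)=F\{S_1(\psi)\}.$$

In Lemmas 1–3, $Z$ is any zone, and $(\nu,D)$ is its type.

**Lemma 1** *Let $\psi$ be a comb of mesh $\lambda$ supported within $3\ell$ of $y_0\in Z$. There is $c>0$ such that, for $|a|,|b|\le c\lambda$ and any partial derivative $\partial^i$ of order $i\ge1$,*

$$|\partial^iu_\psi(a,b)|\lesssim\lambda^{\nu/2-i}Q^{1/2},\qquad |(\partial_b-y_0\partial_a)u_\psi(0,0)|\lesssim\ell\lambda^{\nu/2-1}Q^{1/2}. \tag{9}$$

*If $0\le\chi\le1$ is supported within $4\ell$ of $y_0$ and $|b|\le\ell$, then*

$$\big|\{E\chi(e^b\varepsilon)\}^{1/2}-\{E\chi(\varepsilon)\}^{1/2}\big|\lesssim|b|^{\nu/2}. \tag{10}$$

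*Proof* Let $q=\sqrt p$. For an interval $I$, let $\bar q_I$ be the mean of $q$ on $I$, and put $V_I=\int_I(q-\bar q_I)^2$. Then $V_I\le(2|I|)^{-1}\int_{|t|\le|I|}H_t(I)\,dt$. For intervals in $Z^+$ with bounded overlap and a common length of order $\lambda$, (Z1) therefore gives

$$\sum_IV_I\lesssim\lambda^\nu. \tag{11}$$

If $v$ is supported in $I$, writing $p=(q-\bar q_I)(q+\bar q_I)+\bar q_I^2$ shows that

$$\Big|\int vp\Big|\le2\|v\|\{V_IF(I)\}^{1/2}+\frac{F(I)}{|I|}\Big|\int v\Big| .$$

Apply this to each tooth, with $I$ its interval in $S_1(\psi)$. For the first bound in (9), $\|v\|\lesssim\lambda^{-i}$ and $\int v=\partial^i(\lambda e^{-b})=O(\lambda)$. For the second, $\|v\|\lesssim\ell/\lambda$ and $\int v=-\lambda$. Sum over the teeth, using Cauchy–Schwarz and (11). The remaining term $O(Q)$ is absorbed because $\ell\lambda^{\nu/2-1}\ge1$.

The left side of (10) is at most the $L_2$ distance between $q(y)$ and $e^{-b/2}q(e^{-b}y)$ on the support of $\chi$. Let $\tilde q$ be the moving average of $q$ over length $|b|$. Near $Z$, (Z1) gives $\|q-\tilde q\|_2\lesssim|b|^{\nu/2}$ and $\|\tilde q'\|_2\lesssim|b|^{\nu/2-1}$. Dilation moves $\tilde q$ by $O\{|b|(\|\tilde q'\|_2+\|\tilde q\|_2)\}$, which proves (10). ∎

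**Lemma 2** *Fix a mesh $\lambda$, an offset $z_0$, and a partition of the line into pieces of length $\{1+o(1)\}\ell$. Some comb with this mesh and offset has $O(\lambda^{-D})$ teeth, all starting in one piece and within $O(\lambda)$ of $Z$, and satisfies*

$$\lambda|\partial_au_\psi(0,0)|\gtrsim\zeta\lambda^{\nu/2}F\{S_3(\psi)\}^{1/2}>0 .$$

*Proof* Put $\pi_i=Ew_0\{(\varepsilon-z_0)/\lambda-i\}$ and $g_i=|\sqrt{\pi_{i+1}}-\sqrt{\pi_i}|$. Let $I_i=[z_0+(i-3)\lambda,z_0+(i+6)\lambda]$ and $V_i=V_{I_i}$. Let $\hat q$ equal $(\pi_i/\lambda)^{1/2}$ on $[z_0+i\lambda,z_0+(i+1)\lambda)$.

The triangle inequality gives $|\sqrt{\pi_i}-\sqrt\lambda\,\bar q_{I_i}|\le V_i^{1/2}$. Hence $F(I_i)\lesssim\pi_i+V_i$, and by (11) $\|q-\hat q\|_2^2\lesssim\lambda^\nu$ near $Z$.

Apply (Z2) at scale $R\lambda$, with $R$ a large constant. Then $\int_S\{\hat q(y+t)-\hat q(y)\}^2dy\ge\lambda^\nu$. Telescoping over at most $R+1$ cells gives $\sum g_i^2\gtrsim\lambda^\nu$, where the sum runs over the $O(\lambda^{-D})$ cells within $O(\lambda)$ of $S$.

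Discard the indices with $V_i\ge R'g_i^2$. By (11), this removes at most half of the sum if the constant $R'$ is large. The remaining indices have $F(I_i)\lesssim\pi_i+\pi_{i+1}$. So the ratios $x_i=(\pi_i-\pi_{i+1})/F(I_i)\in[-1,1]$ satisfy

$$\sum x_i^2F(I_i)\gtrsim\lambda^\nu .$$

Indices with $|x_i|<\lambda$ contribute only $O(\lambda^2)$. Sort the others into $O(\ell^{-1}\log n)=O(\zeta^{-2})$ classes by piece, sign of $x_i$ and dyadic size of $|x_i|$. Some class $A$ has $\sum_Ax_i^2F(I_i)\gtrsim\zeta^2\lambda^\nu$. Its comb satisfies

$$\{\lambda\partial_au_\psi(0,0)\}^2=\Big\{\sum_Ax_iF(I_i)\Big\}^2\ge\frac14\sum_Ax_i^2F(I_i)\sum_AF(I_i),$$

which proves the lemma. ∎

Call a comb *good for $Z$ at $\lambda$* if its mesh is $\{1+o(1)\}\lambda$, it is supported within $2\ell$ of a point of $Z$, and

$$\lambda|\partial_au_\psi(0,0)|\gtrsim\zeta\lambda^{\nu/2}Q^{1/2},\qquad Q\gtrsim\zeta^2\lambda^\nu. \tag{12}$$

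Call it *available* if it has the form $y\mapsto\psi(a+e^by)$, with $\psi$ selected in Step 1 and $a,b=o(1)$.

**Lemma 3** *Let $\lambda$ be a mesh used in Step 1. Suppose that $z=a_*+e^{b_*}\hat\varepsilon$, with $a_*,b_*=o(1)$ fixed given the earlier folds, satisfies $z=a_X+e^{b_X}\varepsilon$ with $|a_x|,|b_x|\le\lambda n^{-\eta}$ for all $x$. Suppose also that $F$ is known or $n\lambda^{\nu+D}\ge n^\eta$. Then, with conditional probability $1-O(1/n)$, a comb good for $Z$ at $\lambda$ is available.*

*Proof* Every comb satisfies $\lambda|\partial_au_\psi(0,0)|\lesssim Q$. So the second part of (12) follows from the first whenever $Q>0$. For known $F$, the claim now follows directly from Lemma 2.

For unknown $F$, rewrite the competing combs as functions of $z$, which does not change (6). Take the piece given by Lemma 2 and a dyadic $K\lesssim\lambda^{-D}$ that admits its comb. Put $\beta=K\log n/N$, so that $\beta=o(\zeta^2\lambda^\nu)$. Put also $P_\psi=P\{z\in S_2(\psi)\}$, so that $Q\le P_\psi\le F\{S_3(\psi)\}$.

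There are $n^{O(K)}$ competitors. By Bernstein's inequality, with probability $1-O(1/n)$ the following holds for all of them. The denominator of (6) is of exact order $(P_\psi+\beta)^{1/2}$, and the numerator is

$$\{1+o(1)\}\lambda|E\psi'(z)|+O\{\beta^{1/2}(P_\psi+\beta)^{1/2}\}.$$

Moreover $E\psi'(z)=E\,\partial_au_\psi(a_X,b_X)$. By (9), this differs from $\partial_au_\psi(0,0)$ by $O(n^{-\eta}\lambda^{\nu/2-1}Q^{1/2})$. Thus, up to constant factors, (6) equals

$$\frac{\lambda|\partial_au_\psi(0,0)|}{(P_\psi+\beta)^{1/2}}+o(\zeta\lambda^{\nu/2}).$$

The comb of Lemma 2 has $F(S_3)\gtrsim\zeta^2\lambda^\nu\gg\beta$, so its value is at least a constant times $\zeta\lambda^{\nu/2}$. The same is then true of the maximizer, which gives (12). ∎

Fix an integer $J$ with $\eta J\ge2s+1$. Consider a combination $\sum c_j\psi_j$ of boundedly many available combs, supported in $[-B-1,B+1]$ and with meshes at least $\lambda/2$. We say that it has *cost $\nu$* if

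$$\sum|c_j|Q(\psi_j)^{1/2}\lessapprox\lambda^{1-\nu/2},\qquad\sum|c_j|\lessapprox\lambda^{1-\nu}. \tag{13}$$

**Lemma 4** *Suppose that combs good for $Z_1$ are available at all dyadic meshes in $[\lambda,\lambda\log^Cn]$, with $C$ large enough. Then there are $y_1\in Z_1$ and a combination $\Psi$ of cost $\nu_1$ such that, for $|a|,|b|\le\lambda n^{-\eta}$,*

$$u_\Psi(a,b)-u_\Psi(0,0)=a+y_1b+o(|a|+|b|). \tag{14}$$

*If the same is assumed for $Z_2$, there is a combination $\Phi$ of cost $\nu_2$ such that, on the same set,*

$$u_\Phi(a,b)-u_\Phi(0,0)=a+o(|a|)+o(n^{-s}). \tag{15}$$

*Proof* We first produce combs that respond to higher powers of $b$. Let $\psi$ be good for $Z_1$ at $\lambda'$, and put

$$g(t)=\frac{u_\psi(0,\lambda't)-u_\psi(0,0)}{(\lambda')^{\nu_1/2}Q^{1/2}} .$$

Since $Z_1$ is away from $0$, (9) and (12) give $|g'(0)|\gtrsim\zeta$. Let $R\ge1$ be any power of $\log n$. By (10), (12) and $u_\psi(0,0)\le Q$,

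$$-C|t|^{\nu_1/2}\le g(t)\le C\zeta^{-1}R^{\nu_1}\qquad(|t|\le R).$$

Let $2\le j\le J$, and suppose that $|g^{(j)}|\le R^{-j}$ on $[-R,R]$. Then $g$ is within $1$ of its Taylor polynomial of degree $j-1$. By Markov's inequality, that polynomial has second derivative $O(\zeta^{-1}R^{\nu_1-2})$ on $[-R,R]$. Evaluating at $t=\pm R_0$, with sign opposite to that of $g'(0)$, gives

$$-CR_0^{\nu_1/2}\le-c\zeta R_0+C\zeta^{-1}R^{\nu_1-2}R_0^2+1\qquad(0<R_0\le R).$$

Because $\nu_1<2$, this fails if first $R_0$ and then $R$ are large powers of $\log n$. So $|g^{(j)}(t)|>R^{-j}$ for some $|t|\le R$.

The dilated comb $\psi^*(y)=\psi(e^{\lambda't}y)$ is available and satisfies

$$|\partial_b^ju_{\psi^*}(0,0)|\gtrapprox(\lambda')^{\nu_1/2-j}Q^{1/2},\qquad Q(\psi^*)\lessapprox Q, \tag{16}$$

where the second bound uses (10) and (12).

Now let $\Gamma$ be a power of two comparable to a large power of $\log n$. Put $\lambda_j=\lambda\Gamma^{2(J-j)}$ for $1\le j\le J$, and $\lambda_0=\lambda_1$. Let $\psi_0$ and $\psi_1$ be good at $\lambda_1$, located near $y_2\in Z_2$ and $y_1\in Z_1$ respectively. For $j\ge2$, let $\psi_j$ be the comb in (16) with $\lambda'=\lambda_j$.

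Let $v_j$ be the multiple of $u_{\psi_j}$ for which $\partial_av_j(0,0)=1$ if $j\le1$, and $\partial_b^jv_j(0,0)=1$ if $j\ge2$. Write $j'=\max(j,1)$. By (9), (12) and (16),

$$|\partial^iv_j|\le L\lambda_j^{j'-i}\qquad(1\le i\le J+1), \tag{17}$$

where $L$ is a power of $\log n$ that does not depend on $\Gamma$. Also $\partial_bv_1(0,0)=y_1+o(1)$ and $\partial_bv_0(0,0)=y_2+o(1)$. Taking $u_\Psi=v_1$ proves (14), and (12) gives cost $\nu_1$.

For (15), let $\mathcal L_0=\partial_a$ and $\mathcal L_i=\partial_b^i$ for $1\le i\le J$, all evaluated at the origin. Put $\omega_0=\omega_1=1$ and $\omega_{i+1}=\omega_i\lambda_i/\Gamma=\omega_i\Gamma\lambda_{i+1}$ for $i\ge1$. Consider the matrix with $(j,i)$ entry $\omega_i\mathcal L_iv_j/\omega_j$.

By (17), its entries with $i'\ne j'$ are at most $L/\Gamma=o(1)$ in absolute value. Its leading $2\times2$ block has rows $(1,y_2+o(1))$ and $(1,y_1+o(1))$, and its other diagonal entries equal $1$. The matrix therefore has a bounded inverse.

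Hence there are coefficients $x_j=O(1/\omega_j)$ such that $U=\sum x_jv_j$ has $\mathcal L_0U=1$ and $\mathcal L_iU=0$ for $1\le i\le J$. Since $|x_j|\lessapprox\lambda^{1-j'}$, (17) gives $|\partial^iU|\lessapprox\lambda^{1-i}$. It follows that

$$|U(0,b)-U(0,0)|\lessapprox\lambda n^{-\eta(J+1)},\qquad\partial_aU(a,b)=1+o(1).$$

This proves (15) for the combination $\Phi$ with $u_\Phi=U$. Its cost is $\nu_2$, by (12), (16) and $\nu_1\le\nu_2$. ∎

From now on $\nu$ and $d$ are those of Table 1. For the next lemma assume $\nu<2$. Given a dyadic $\lambda$, put

$$h=(n^{1-\eta}\lambda^{\nu-2})^{-1/(2s+1)},\qquad r=h^s,\qquad \delta=\max\{r\log n,\ (n^{1-\eta}\lambda^{\nu_1-2})^{-\gamma/(2\gamma+1)}\},$$

except that $\delta=0$ when $\sigma$ is known. Call $\lambda$ *admissible* if $\lambda\le n^{-\eta/4}$, $n\lambda^d\ge n^{7\eta}$ and $h^{s-1}\ge e_n$. For such $\lambda$, the definition of $d$ and the bounds on $\gamma$ give

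$$r,\delta\le\lambda n^{-2\eta}\log n,\qquad\delta=o\{\min(h,h^{s-1})\},\qquad nh\lambda^\nu=n^\eta(\lambda/r)^2. \tag{18}$$

In particular $\lambda\ge r\ge n^{-s}$. When $\sigma$ is unknown, we also have

$$n\delta^{1/\gamma}\lambda^{\nu_1}\ge n^\eta(\lambda/\delta)^2. \tag{19}$$

For a candidate in $\mathcal C_0$, put $\Delta=(m-\mu)/\sigma$ and $\Lambda=\log(\tau/\sigma)$. Call it *$\lambda$-close* if $\operatorname{osc}\Delta\le r$ and $\operatorname{osc}\Lambda\le\delta$ on $[0,1]$.

**Lemma 5** *Let $\lambda$ be admissible, and let the truth belong to $\mathcal C_0$. Every $\lambda$-close candidate satisfies*

$$\|\Delta\|+\|\Lambda\|+\|m'-\mu'\|+\|\Delta'\|\lesssim h^{s-1}. \tag{20}$$

*Suppose that all members of $\mathcal C_{k-1}$ are $\lambda$-close. Outside an event of conditional probability $O(n^{-1/2})$, either the truth is not in $\mathcal C_k$ or all members of $\mathcal C_k$ are $\lambda/2$-close.*

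*Proof* The truth and the candidate both satisfy (5). So $\operatorname{ave}(\sigma\Delta)=O(e_n)$, and $\|\Delta\|\lesssim r+e_n\lesssim h^{s-1}$. The second constraint in (5) then gives $\|\Lambda\|\lesssim\delta+h^{s-1}$. Since $\sigma$ is Lipschitz, $m-\mu=\sigma\Delta$ has oscillation $O(h^s)$ on intervals of length $h$. Now (8) completes the proof of (20). When $\sigma$ is unknown, (8) also gives $\|\Lambda'\|\lesssim\delta^{1-1/\gamma}$.

*Coordinates.* Let $\hat\Delta,\hat\Lambda$ belong to the pilot, and put $z=\hat\Delta(0)+e^{\hat\Lambda(0)}\hat\varepsilon$. Fix a member of $\mathcal C_k$ with error $\varepsilon^*\sim G$, and put $\xi=\Delta(0)+e^{\Lambda(0)}\varepsilon^*$. Under this candidate, given $X=x$, we have $z=\tilde a_x+e^{\tilde b_x}\xi$, where

$$\tilde b_x=(\Lambda-\hat\Lambda)(x)-(\Lambda-\hat\Lambda)(0),\qquad \tilde a_x=(\Delta-\hat\Delta)(x)-(\Delta-\hat\Delta)(0)+O(h^{s-1}\delta).$$

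The remainder is $o(r)$ by (18). Under the truth, $z=a_x+e^{b_x}\varepsilon$, with the same formulas and $\Delta=\Lambda=0$. Thus $|a_x|,|\tilde a_x|\le3r$ and $|b_x|,|\tilde b_x|\le2\delta$.

By Lemma 3, outside an event of probability $O(n^{-1/2})$ we may apply Lemma 4. By the binomial tail bound, we may also assume $N_I\gtrsim N|I|$ for all dyadic $I$ with $|I|\ge n^{\eta/2-1}$.

*What the tests imply.* Suppose first that $\sigma$ is unknown. Let $\mathcal B=[-Rr,Rr]\times[-R\delta,R\delta]$, with $R$ a large constant. Take $(a,b)\in\mathcal B$ and a comb $\psi_j$ in $\Phi$. Under the truth, the average of $\psi_j(a+e^bz)$ over $I$ has expectation at most $Q(\psi_j)$. If the truth and the candidate both pass (7), their expectations differ by

$$O\big[\{Q(\psi_j)\log n/N_I\}^{1/2}+\log n/N_I\big].$$

Rounding to the grid of Step 2 adds only $O(n^{-2}\log n)$.

By (13) and (18), the difference for $\Phi$ is $o(r)$ whenever $|I|\gtrsim h/\log n$. Define $\Xi(a,b)=E\Phi(a+e^b\xi)-a$. Using (15), we obtain, uniformly over such $I$ and over $\mathcal B$,

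$$\operatorname{ave}_I\,\Xi(a+e^b\tilde a_X,\ b+\tilde b_X)=u_\Phi(0,0)+\Delta(0)-\operatorname{ave}_I\Delta(X)+o(r). \tag{21}$$

*Eliminating $G$.* Whatever the law of $\xi$, the derivatives of $\Xi$ of order $J+1$ are $\lessapprox\lambda^{-\nu-J}$ by (13). So on $2\mathcal B$ the function $\Xi$ agrees with a polynomial $P$ of degree $J$, up to an error $\lessapprox\lambda^{1-\nu}n^{-\eta(J+1)}$. This error is $o(r)$.

Rescale $\mathcal B$ to $[-1,1]^2$. The arguments on the left of (21) then differ from $(a,b)$ by at most $4/R$ in each coordinate. Equivalence of norms on polynomials gives $\sup_{2\mathcal B}|\nabla P|\le C_J\operatorname{osc}_{\mathcal B}P$. Up to $o(r)$, the right side of (21) does not depend on $(a,b)$. Therefore

$$\operatorname{osc}_{\mathcal B}P\le o(r)+(C_J'/R)\operatorname{osc}_{\mathcal B}P .$$

For $R$ large, this gives $\operatorname{osc}_{\mathcal B}\Xi=o(r)$.

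Now (21) at $(0,0)$ shows that the averages $\operatorname{ave}_I\Delta(X)$ agree up to $o(r)$. Take all dyadic $I$ of one length of order $h/\log n$. By (20), $\Delta$ varies by $o(r)$ on each of them. Hence $\operatorname{osc}\Delta=o(r)$.

Repeat the argument with $\Xi(a,b)=E\Psi(a+e^b\xi)-y_1b$ and intervals of length of order $\delta^{1/\gamma}/\log n$. By (14), (19) and $r=o(\delta)$, the right side of (21) becomes

$$u_\Psi(0,0)+y_1\{\Lambda(0)-\operatorname{ave}_I\Lambda(X)\}+o(\delta).$$

Since $|y_1|\ge1/B$ and $\|\Lambda'\|\lesssim\delta^{1-1/\gamma}$, we get $\operatorname{osc}\Lambda=o(\delta)$.

If $\sigma$ is known, then $\Lambda=b_x=\tilde b_x=0$. The first argument applies on the line $b=0$, with $\Psi$ in place of $\Phi$.

In both cases, halving $\lambda$ changes $r$ and $\delta$ by bounded factors. So the candidate is $\lambda/2$-close. ∎

For the lower bounds, let $X$ be uniform and redefine

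$$h^{2s+1}=n^{-\kappa-\eta},\qquad r=h^s,\qquad\lambda_*=n^{-1/d},\qquad\mu_1(x)=c\,r\,\phi\{(x-1/2)/h\}.$$

Here $\phi$ is smooth and supported in $[-1,1]$, $\phi'(0)=1$, and $c$ is small. Then

$$nhr^2\lambda_*^{\nu-2}=n^{-\eta}. \tag{22}$$

From here on, $y_1<0$ denotes the left endpoint of the standardized beta or gamma law in use. Let $T_t(y)=y+t$ if $\sigma$ is known, and $T_t(y)=y+t(1-y/y_1)$ otherwise. The model $Y=T_{\mu_1(X)}(\varepsilon)$ has mean $\mu_1$ and scale $1$ or $1-\mu_1/y_1$, and it satisfies (A1).

**Lemma 6** *Let $\nu=\nu_2<2$, $d=\nu_1+1/\gamma$ and $\nu_1+\nu_2>1$. Let $F$ be the standardized $\mathrm{Beta}(\nu_1,\nu_2)$ law on $[y_1,y_2]$. There is a random $\sigma$ such that both $(0,\sigma)$ and $(\mu_1,\sigma-\mu_1/y_1)$ satisfy (A1), and the total variation distance between the two mixture laws of the sample tends to zero.*

*Proof* Put $\delta=\lambda_*n^{-\eta/4}$ and $h_2=\delta^{1/\gamma}$. Then

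$$nh_2\delta^{\nu_1}=n^{-d\eta/4},\qquad nhr^2\delta^{\nu_2-2}\le n^{-\eta/2}. \tag{23}$$

Let $\chi$ be smooth, equal to $1$ on $[0,1]$, and supported in $[-1,2]$. For a large fixed integer $J$ and an array $v$, put

$$b_v(x)=\sum_k\sum_{l=0}^Jv_{kl}(x/h_2-k)^l\chi(x/h_2-k).$$

Take $\sigma=1+\delta b_\xi$. The $\xi_{kl}$ are independent, with a common density that has finite Fisher information and a small fixed support around $0$. Then (A1) holds under both hypotheses.

*Labels.* Take a smooth partition $\sum_l\chi_l^2=1$ of $(y_1,y_2)$ that is dyadic toward both endpoints. Each $\chi_l$ is attached to one endpoint and lives at distance of order $\lambda_l$ from it, with $|\chi_l'|\lesssim1/\lambda_l$ and $\int\chi_l^2\gtrsim\lambda_l$. This writes $F$ as a mixture of densities proportional to $p\chi_l^2$. A component attached to $y_j$ has weight of order $\lambda_l^{\nu_j}$ and Fisher information $O(\lambda_l^{-2})$.

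For two affine maps with slopes near $1$, integrate the derivative of the root density along the segment between them. This bounds the squared Hellinger distance between the two images of component $l$ by a constant times

$$\lambda_l^{-2}(\text{largest difference of the maps on its support})^2+(\text{difference of slopes})^2 .$$

Reveal the design points and the component labels. They are independent of $\xi$ and have the same law under both hypotheses. Let observation $i$ have endpoint $y^{(i)}$ and width $\delta\omega_i$, and put $z_i=\mu_1(X_i)(1-y^{(i)}/y_1)/\delta$. Then $|z_i|\lesssim r/\delta$, and $z_i=0$ unless $y^{(i)}=y_2$ and $|X_i-1/2|\le h$.

For any $v$ depending on the revealed data, compare the law of $(\xi,Y_1,\dots,Y_n)$ under the first hypothesis with that of $(\xi-v,Y_1,\dots,Y_n)$ under the second. Their conditional squared Hellinger distance is at most a constant times

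$$\sum_i\mu_1^2(X_i)+|v|^2+\sum_i\omega_i^{-2}\{z_i+y^{(i)}b_v(X_i)\}^2. \tag{24}$$

Call observation $i$ *fine* if $\omega_i\le1$, and *coarse* otherwise. The first sum in (24) and $\sum_{\text{coarse}}z_i^2/\omega_i^2$ have expectation $O(nhr^2\delta^{\nu_2-2})$. It remains to offset the fine $z_i$.

*Choice of $v$.* Let $\Omega$ be the event that no interval of length $6h_2$ contains more than $J$ fine observations. By (23), $P(\Omega)\to1$ if $J$ is large. Work on $\Omega$.

For a fine $i$ with $z_i\ne0$, choose $k$ with $X_i/h_2-k\in[0,1]$. Let $\mathcal N_i$ be the other fine observations $j$ with $X_j/h_2-k\in[-1,2]$. Put

$$t_j=\frac{|X_j-X_i|}{2h_2},\qquad K_i=\prod_{j\in\mathcal N_i}\max(t_j,\omega_j)^{-2}.$$

If $K_i\ge\omega_i^{-2}$, set $v^{(i)}=0$. Otherwise define $v^{(i)}$ by

$$b_{v^{(i)}}(x)=-\frac{z_i}{y_2}\chi(x/h_2-k)\prod_{j\in\mathcal N_i:\ t_j\ge\omega_j}\frac{x-X_j}{X_i-X_j}.$$

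This function cancels $z_i$ and vanishes at the neighbors in the product. At any other fine neighbor, the weight $\omega_j^{-2}$ is already a factor of $K_i$.

In either case, the cost of the pair $(z_i,v^{(i)})$ in $|v|^2$ and in the fine terms of (24) is

$$O\{(r/\delta)^2\min(\omega_i^{-2},K_i)\}.$$

Given the fine observations, its expected cost in the coarse terms is $O(|v^{(i)}|^2nh_2\delta^{\nu_1})$, which is smaller. Take $v=\sum_iv^{(i)}$. At most $J$ summands affect any coefficient or observation, so these costs add up to a constant factor.

*Expected cost.* Since $\nu_1+\nu_2>1$, there is $\beta\in(0,1)$ with $2(1-\beta)<\nu_2$ and $2\beta<1+\nu_1$. We use

$$\min(\omega_i^{-2},K_i)\le\omega_i^{-2(1-\beta)}K_i^\beta .$$

Given that $i$ is fine and attached to $y_2$, we have $P(\omega_i\le t)\lesssim t^{\nu_2}$. So the first factor has bounded mean. Given observation $i$, independently for $j\ne i$ and for $t\le1$,

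$$P\{j\in\mathcal N_i,\ \max(t_j,\omega_j)\le t\}\lesssim h_2\delta^{\nu_1}t^{1+\nu_1}.$$

So $K_i^\beta$ has conditional mean at most $(1+Ch_2\delta^{\nu_1})^n=O(1)$.

The expected number of relevant $i$ is $O(nh\delta^{\nu_2})$. Thus (24) has expectation $O(nhr^2\delta^{\nu_2-2})$ on $\Omega$, and (23) completes the proof. ∎

**Lemma 7** *Let $\nu<2$, $d=\nu+D$, $D>0$ and $2\nu+D>2$. There is a random law $F$, not depending on $n$, that satisfies (A3) and (A4) with probability at least $0.99$ for large $M$ and $B$. The total variation distance between the mixture laws of the sample under $Y=\varepsilon$ and under $Y=T_{\mu_1(X)}(\varepsilon)$ tends to zero.*

*Proof* The assumptions imply $\nu>1/2$ and $\nu+D>1$. Let $p_0$ be the standard normal density if $\sigma$ is known, and the standardized gamma density with shape $\nu_1$ otherwise. In both cases $T_t$ moves $p_0$ by $O(|t|)$ in Hellinger distance.

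*The law.* Let $\phi_0\ne0$ be smooth and supported in $[0,1]$, with vanishing moments of orders $0,1,2$. For $j\ge j_0$, put $\lambda_j=R^{-j}$. Fill $[1,2]$ with cells $[z_{jk},z_{jk}+\lambda_j]$ whose left ends are $4\lambda_j$ apart. Let the $\xi_{jk}$ be independent, equal to a random sign with probability $\pi_j=\lambda_j^{1-D}/2$ and to $0$ otherwise. Define

$$g_j(y)=\lambda_j^{(\nu+D-1)/2}\sum_k\xi_{jk}\phi_0\{(y-z_{jk})/\lambda_j\},\qquad p=p_0+\sum_{j\ge j_0}g_j .$$

For large $j_0$, $p$ is a standardized density bounded above and below near $[1,2]$. Also, by Chebyshev's inequality, with probability at least $0.995$ every level has of order $\lambda_j^{-D}$ nonzero terms. On that event,

$$\|g_j\|_2\gtrsim\lambda_j^{\nu/2},\qquad\|g_j(\cdot+t)-g_j\|_2\lesssim\lambda_j^{\nu/2}\min(1,|t|/\lambda_j),$$

with constants free of $R$. Summing over $j$ gives (Z1).

For (Z2), take the largest $\lambda_j\le\lambda$, put $t=\lambda_j$, and let $S$ be the union of the active cells of level $j$. That level contributes $\|g_j\|_2$ to the $L_2(S)$ norm of the increment. The other levels and $p_0$ contribute $O\{\lambda_j^{\nu/2}(R^{\nu/2-1}+R^{-\nu/2})+\lambda_j\}$. So $[1,2]$ has type $(\nu,D)$ when $R$ is large.

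If $\sigma$ is unknown, this zone is $Z_2$, and the gamma endpoint supplies $Z_1$. If $\sigma$ is known, this zone is $Z_1$. In that case, when $\nu_2<2$, we add an independent copy of the construction on $[3,4]$ with index $\nu_2$. Its amplitudes are no larger, so all the bounds below cover it.

*Coarse levels.* It suffices to compare Poisson samples of mean size $2n$. We apply $T_{\mu_1(x)}$ to the summands of $p$ in turn. First move $p_0$ and all levels with $\lambda_j>\lambda_*$. Since $E\|g_j'\|_2^2\lesssim\lambda_j^{\nu-2}$, the expected squared Hellinger distance given $\xi$ is $O(nhr^2\lambda_*^{\nu-2})=O(n^{-\eta})$.

*Fine levels.* To move a level with $\lambda_j\le\lambda_*$, condition on all the other levels. Let $\Pi$ be the current intensity with level $j$ removed. Cell $k$ adds $\xi_{jk}f_k\Pi$ to the intensity before the move and $\xi_{jk}\tilde f_k\Pi$ after it. In $L_2(\Pi)$,

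$$\|f_k\|_2^2+\|\tilde f_k\|_2^2\lesssim n\lambda_j^{\nu+D}\le1,\qquad\|f_k-\tilde f_k\|_2^2\lesssim nh\lambda_j^{\nu+D}(r/\lambda_j)^2 .$$

If the move displaces the cells by at most $\lambda_j$, different cells involve disjoint regions. Otherwise $\lambda_j\lesssim r$, and we pass through the intensity in which level $j$ is deleted for $|x-1/2|\le h$. Each of these two steps has disjoint regions and obeys the same bounds.

On one region, the likelihood ratio relative to $\Pi$ is $1-\pi_j+\pi_j\{\mathcal E(f_k)+\mathcal E(-f_k)\}/2\ge1/2$. Here $\mathcal E(f)$ is the likelihood ratio of the intensity $(1+f)\Pi$, and $E\,\mathcal E(f)\mathcal E(\tilde f)=\exp\langle f,\tilde f\rangle$. The squared Hellinger distance on the region is therefore at most

$$\pi_j^2\sum_{i=2,4,\dots}\frac{\|f_k^{\otimes i}-\tilde f_k^{\otimes i}\|_2^2}{i!}\lesssim\pi_j^2\,n\lambda_j^{\nu+D}\|f_k-\tilde f_k\|_2^2 .$$

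Summing over the $O(1/\lambda_j)$ independent regions gives $O(n^2hr^2\lambda_j^{2\nu-1})$. Since $\nu>1/2$, the square roots form a geometric series. By (22), their sum is

$$O\{(n^2hr^2\lambda_*^{2\nu-1})^{1/2}\}=O\{(n^{1-\eta}\lambda_*^{\nu+1})^{1/2}\}=O(n^{-\eta/2}).$$

For fixed $n$, the levels not yet moved tend to zero in $L_1$. So the intermediate laws converge to the alternative, and the lemma follows. ∎

*Proof of Theorem 1* Consider a regression function of bounded Hölder norm of order $t$, with bounded conditional variance and design as in (A2). At any given point, a local polynomial fit on $k$ observations has error $O(k^{-t/(2t+1)})$ with probability at least $3/4$ (Stone 1980). At each point $j/n$, take the median of $\lceil C\log n\rceil$ fits on disjoint subsamples. Interpolate linearly and truncate to the range allowed by (A1). Applied to $Y$ and to $Y^2$, this defines $\hat\mu$ and $\hat\mu_2$.

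Use the binomial tail bound for (4), and Chebyshev's inequality for (5) and for $|\sigma_1-\hat\sigma_1|\le C_0e_n$. For large $C_0$, the truth satisfies all of these with probability at least $1-\alpha/(2\log n)$. For bounded $n$, a large $C_0$ makes (4) vacuous.

Let $\bar\psi$ be an average of $N_I$ independent variables in $[0,1]$. Hoeffding (1963, Theorem 1) bounds each tail at $x$ by $\exp\{-N_I\,\mathrm{KL}(x,E\bar\psi)\}$, where KL is the Bernoulli divergence. Since $\mathrm{KL}(x,y)\ge(\sqrt x-\sqrt y)^2$, the truth fails a given test (7) with conditional probability at most $2e^{-t_n}$. It therefore fails some test with probability at most $\alpha/(2n)$.

So the truth survives with probability at least $1-\alpha$, and with probability tending to one. This proves coverage. The width bound follows from (4) and (8), because (2) is a Lipschitz function of $(\sigma_1,\mu',\sigma)$. ∎

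*Proof of Theorem 2* If $\nu=2$, then $\kappa=1$ and Theorem 1 applies. Otherwise, work on the event that the truth survives, and start from the largest dyadic $\lambda\le n^{-\eta/4}$. It is admissible, and by (4) all members of $\mathcal C_0$ are $\lambda$-close.

Apply Lemma 5 at successive stages, halving $\lambda$ each time. At most $T$ stages are needed, and the total exceptional probability is $o(1)$. At the last admissible value, either $h^{s-1}\lesssim e_n$ or $\lambda\lesssim n^{-(1-7\eta)/d}$. In both cases $h^{s-1}\le n^{-\theta+O(\eta)}$, with an implied constant free of $\eta$. By (20), $W_n\lesssim h^{s-1}$. Since $\eta$ is arbitrary, the theorem follows. ∎

*Proof of Theorem 3* We exhibit two priors with three properties: they agree on whatever is known, each gives mass at least $0.99$ to $\mathcal P$, and their mixture laws merge in total variation. Suppose their values of $\rho(1/2)$ are separated by a gap $g$. Then any estimator errs by at least $g/2$ with probability at least $0.49-o(1)$ under some $P\in\mathcal P$. Any SCB with coverage $3/4$ spans the gap with probability at least $0.47-o(1)$ under some $P\in\mathcal P$.

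If $\theta=1/2$, take $\mu(x)=x/2$, $\sigma=1$, and the beta or gamma law in the statement. Compare the design densities $1$ and $1+n^{-(1+\eta)/2}\cos(2\pi x)$. The sample laws merge, while $\sigma_1$ and $\rho(1/2)$ differ by order $n^{-(1+\eta)/2}$.

If $\theta<1/2$, then either hypothesis of the theorem gives $\kappa<2$. We compare $\mu=0$ with $\mu=\mu_1$, so the gap is of order $h^{s-1}\gg n^{-\theta-\eta}$. There are three cases.

1. *$\nu=2$ or $d=\nu+1/s$.* Use the beta or gamma law, and compare $Y=\varepsilon$ with $Y=T_{\mu_1(X)}(\varepsilon)$. The mass within $O(|t|)$ of an endpoint moved by $T_t$ is $O(|t|^\nu)$, and the Fisher information elsewhere is $O(|t|^{\nu-2})$. So $T_t$ moves the law by $O(|t|^\nu)$ in squared Hellinger distance. Since $\kappa=(2s+1)/(s\nu+1)$, the squared distance between the samples is $O(nhr^\nu)=O(n^{-\eta/\kappa})$.

2. *Otherwise, $\sigma$ is unknown and $d=\nu_1+1/\gamma$.* Then $\kappa<2$ gives $\nu_1+\nu_2>2-1/\gamma\ge1$, and Lemma 6 applies.

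3. *In the remaining case, $F$ is unknown and $d=\nu+D$ with $D>1/s$.* Then $\kappa<2$ gives $2\nu+D>2$, and Lemma 7 applies. ∎

## References

Bickel PJ (1982) On adaptive estimation. Ann Stat 10:647–671

Birgé L, Massart P (1995) Estimation of integral functionals of a density. Ann Stat 23:11–29

Bjerve S, Doksum K (1993) Correlation curves: measures of association as functions of covariate values. Ann Stat 21:890–902

Compton S, Schramm T (2026) Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402

Compton S, Valiant G (2025) Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730

Davies PL, Kovac A, Meise M (2009) Nonparametric regression, confidence regions and regularization. Ann Stat 37:2597–2625

Doksum K, Blyth S, Bradlow E, Meng X, Zhao H (1994) Correlation curves as local measures of variance explained by regression. J Am Stat Assoc 89:571–582

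Gupta S, Lee JCH, Price E (2023) Finite-sample symmetric mean estimation with Fisher information rate. In: Conference on Learning Theory

Hall P, Van Keilegom I (2009) Nonparametric "regression" when errors are positioned at end-points. Bernoulli 15:614–633

Hoeffding W (1963) Probability inequalities for sums of bounded random variables. J Am Stat Assoc 58:13–30

Ibragimov IA, Has'minskii RZ (1981) Statistical estimation: asymptotic theory. Springer, New York

Jirak M, Meister A, Reiß M (2014) Adaptive function estimation in nonparametric regression with one-sided errors. Ann Stat 42:1970–2002

Kao YC, Xu M, Zhang CH (2024) Choosing the $p$ in $L_p$ loss: adaptive rates for symmetric mean estimation. In: Conference on Learning Theory

Meister A, Reiß M (2013) Asymptotic equivalence for nonparametric regression with non-regular errors. Probab Theory Relat Fields 155:201–229

Müller UU, Wefelmeyer W (2010) Estimation in nonparametric regression with non-regular errors. Commun Stat Theory Methods 39:1619–1629

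Pensia A, Jog V, Loh PL (2024) Communication-constrained hypothesis testing: optimality, robustness, and reverse data processing inequalities. IEEE Trans Inf Theory 70:389–414

Reiß M, Selk L (2017) Efficient estimation of functionals in nonparametric boundary models. Bernoulli 23:1022–1055

Robins J, Tchetgen Tchetgen E, Li L, van der Vaart A (2009) Semiparametric minimax rates. Electron J Stat 3:1305–1321

Stone CJ (1975) Adaptive maximum likelihood estimators of a location parameter. Ann Stat 3:267–284

Stone CJ (1980) Optimal rates of convergence for nonparametric estimators. Ann Stat 8:1348–1360

Young EH, Shah RD, Samworth RJ (2026) Outrigger local polynomial regression. arXiv:2603.11282

Zhang Y, Yang L (2017) A smooth simultaneous confidence band for correlation curve. TEST. doi:10.1007/s11749-017-0543-5
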